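# LOWER BOUNDS AND BIAS CANCELLATION FOR REGULARIZED CORRENTROPY REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the regularized maximum correntropy algorithm can learn one fixed distribution from $m$ samples. The outputs are bounded, the noise variance is bounded below, and the kernel satisfies conditions that hold for Sobolev kernels. The regularization parameter lies in $[1/m,1]$, and the scale parameter exceeds a constant that may depend on the distribution. Apart from one exceptional case, no tuning improves on regularized least squares by more than a constant factor. In the exceptional case, the regression function is proportional, with a prescribed sign, to the kernel integral of the first nonvanishing odd conditional moment of the noise. The bias of the loss then cancels the bias of the penalty. For eigenvalues of order $j^{-1/p}$, the exact rate becomes $m^{-1}$ or $m^{-2r/(2r+p)}$ with a rational $r>1$, while least squares saturates at $m^{-2/(2+p)}$. All these rates occur. An example shows that the corresponding lower bound for rough regression functions fails for Huber's loss.

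*Key words and phrases.* Maximum correntropy, lower bound, saturation, regularization error, reproducing kernel Hilbert space.

## 1. Introduction

Regularized least squares has one systematic error: the penalty shrinks the estimator towards zero. A robust loss adds a second one, because it moves the estimator away from the mean when the noise is skewed. Error analyses usually add the sizes of these two errors. This paper decides when they can cancel, and by how much.

Let $\mathcal X$ be a compact metric space and $\rho$ a probability distribution on $\mathcal X\times[-M,M]$ whose marginal $\rho_X$ has full support. Write
$$Y=f_\rho(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,$$
and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from $\rho$. The norm and inner product of $L^2=L^2_{\rho_X}$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The *error* of $f$ is $\|f-f_\rho\|^2$.

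Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Put $\kappa=\sup_x\sqrt{K(x,x)}$ and $B_R=\{f:\|f\|_K\le R\}$.

**Definition 1.** The correntropy loss is $l_\sigma(u)=\sigma^2(1-e^{-u^2/\sigma^2})$, with $l_\infty(u)=u^2$. The regularized maximum correntropy (MCCR) algorithm minimizes
$$\frac1m\sum_{i=1}^m l_\sigma(y_i-f(x_i))+\lambda\|f\|_K^2\tag{1.1}$$
over $\mathcal H_K$. A *minimizer* is a global minimizer of (1.1), and a *critical point* is a zero of its gradient.

**Definition 2.** The regularization error is $D(\lambda)=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|^2+\lambda\|f\|_K^2\}$. We denote the minimizing function by $f_\lambda$ and put $A(\lambda)=\|f_\lambda-f_\rho\|^2$.

Feng et al. [4] analysed the correntropy loss over compact hypothesis sets. Li and Dai [8] treated (1.1) for $1/m\le\lambda\le1$ and $\sigma>1$, assuming that the covering numbers in the uniform norm satisfy
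$$\log\mathcal N(B_1,\eta)\le C_q\eta^{-q},\qquad\eta>0.\tag{1.2}$$

**Theorem A** ([8]). *Assume (1.2) and $D(\lambda)=O(\lambda^\beta)$ with $0<\beta<1$. Let $\lambda=m^{\alpha-1/(1+q)}$ with a small $\alpha>0$, and let $\sigma$ be at least a suitable power of $m$. Then the error of MCCR is $O(m^{\alpha-\beta/(1+q)})$ in probability.*

Later upper bounds concern Gaussian kernels [12], Huber's loss [5], the Cauchy loss [16] and general convex losses [6]. In [3, 5] the bias of the loss is an additional error term. In [6, 16] it is removed by an assumption on the noise.

Two-sided estimates for a fixed distribution are known for least squares. Let $L_Kg=\int K(\cdot,x)g(x)\,d\rho_X(x)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $e_j$.

**Theorem B** ([10], see also [9]). *Suppose that $\mu_j\asymp j^{-1/p}$, that $K$ is Hölder continuous with embedding index $p$, and that the noise variance is a positive constant. Suppose that $|\langle f_\rho,e_j\rangle|\asymp\mu_j^{s/2}j^{-1/2}$ with $0<s\ne2$. For $\lambda\asymp m^{-\theta}$, $0<\theta<1/p$, the expected error of regularized least squares given the inputs has order $\lambda^{\min(s,2)}+\lambda^{-p}/m$ in probability.*

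Thus least squares saturates at $m^{-2/(2+p)}$. The proof uses the explicit formula for the estimator, which the nonconvex problem (1.1) lacks.

Put $N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$ and $n(\lambda)=\#\{j:\mu_j\ge\lambda\}$. **The following assumptions are in force throughout.**

- **(H1)** $\mathcal H_K$ is infinite dimensional and dense in $L^2$, and (1.2) holds with some $q<2$.
- **(H2)** $N(\lambda)\le C_*(1+n(\lambda))$ for $0<\lambda\le1$.
- **(H3)** $\mathbb E(\varepsilon^2\mid X)\ge c_\varepsilon>0$ almost surely.

Condition (H2) holds if $\mu_j\asymp j^{-1/p}$ with $0<p<1$. Both (H1) and (H2) hold for Sobolev spaces of order $s>d/2$ on the $d$-dimensional cube or torus with uniform $\rho_X$, where $q=2p=d/s$.

We always write $t=\sigma^{-2}$ and $\psi_t(u)=\frac12l_\sigma'(u)=ue^{-tu^2}$. The bias of the loss is described by
$$b_t(x)=\mathbb E(\psi_t(\varepsilon)\mid X=x)=\sum_{j\ge1}t^jw_j(x),\qquad w_j(x)=\frac{(-1)^j}{j!}\,\mathbb E(\varepsilon^{2j+1}\mid X=x).\tag{1.3}$$
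Define
$$\Delta(\lambda,t)=\begin{cases}A(\lambda)+\|b_t\|^2,& f_\rho\notin L_K(L^2)\quad\text{(Case I)},\\ \|b_t-\lambda g\|^2,& f_\rho=L_Kg,\ g\in L^2\quad\text{(Case II)},\end{cases}$$
and $\Phi(\lambda,t)=\Delta(\lambda,t)+N(\lambda)/m$. For $\sigma_0>0$, let $\Pi_m=[1/m,1]\times[\sigma_0,\infty]$ be the set of admissible pairs $(\lambda,\sigma)$.

**Theorem 1.** *Let $\sigma_0>0$ and $0<\delta<1$. There are positive $c,C,m_0$, depending only on $K,\rho,\sigma_0,\delta$, such that for $m\ge m_0$ the following holds with confidence $1-\delta$. For all $(\lambda,\sigma)\in\Pi_m$ and all critical points $f$ of (1.1),*

*(i) $\|f-f_\rho\|^2\ge c\,\Phi(\lambda,t)$;*

*(ii) $\|f-f_\rho\|^2\le C\,\Phi(\lambda,t)$ whenever $\sigma\ge6M+3\|f\|_\infty$.*

The bounds hold for all parameters at once, so they cover every data-dependent choice in $\Pi_m$. Comparison with $f=0$ shows that minimizers satisfy $\|f\|_\infty\le\kappa M/\sqrt\lambda$. Hence (ii) applies to them when $\sigma\ge 6M+3\kappa M/\sqrt\lambda$.

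**Definition 3.** A sequence $\Gamma_m$ is the *exact rate* on $\Pi_m$ if there are deterministic $(\lambda_m,\sigma_m)\in\Pi_m$ with the following property. For each $\delta$ there are $c,C>0$ such that, for large $m$ and with confidence $1-\delta$:

- every critical point with parameters in $\Pi_m$ has error at least $c\Gamma_m$;
- every minimizer with parameters $(\lambda_m,\sigma_m)$ has error at most $C\Gamma_m$.

In Case II we have $A(\lambda)\asymp\lambda^2\|g\|^2$. So Theorem 1 shows in both cases that the exact rate of least squares ($\sigma=\infty$) is
$$\Gamma_m^{\rm LS}=\min_{1/m\le\lambda\le1}\{A(\lambda)+N(\lambda)/m\}.$$

**Definition 4.** The distribution $\rho$ is *resonant* if some $w_j$ is nonzero in $L^2$ and the first such function $w_k$ satisfies $f_\rho=\alpha L_Kw_k$ with $\alpha>0$. Its *order* is $r=l/k$, where $l$ is the least index for which $w_l$ is not a multiple of $w_k$. If there is no such index, then $r=\infty$.

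**Theorem 2.** *There is $\sigma_\rho\ge0$, depending on $K$ and $\rho$ and equal to $0$ in Case I, such that for every $\sigma_0>\sigma_\rho$ the exact rate on $\Pi_m$ is*
$$\Gamma_m=\begin{cases}\Gamma_m^{\rm LS},&\rho\text{ not resonant},\\ \min_{1/m\le\lambda\le1}\{\lambda^{2r}+N(\lambda)/m\},&\rho\text{ resonant of order }r<\infty,\\ 1/m,&\rho\text{ resonant of order }\infty.\end{cases}$$
*In the last case it is attained with parameters independent of $m$.*

**Theorem 3.** *Suppose that $\mu_j\asymp j^{-1/p}$ with $0<p<1$.*

*(i) Let $g\ne0$ be a bounded element of $L^2$, and let $r>1$ be rational or infinite. There is a resonant distribution of order $r$ with marginal $\rho_X$, regression function $L_Kg$ and $|\varepsilon|\le1$. For $\sigma_0>\sigma_\rho$ its exact rate is $m^{-2r/(2r+p)}$, read as $m^{-1}$ if $r=\infty$. The exact rate of least squares is $m^{-2/(2+p)}$.*

*(ii) Let $\sigma_0>0$ and $0<\beta<1$. For any $\rho$, some choice of parameters in $\Pi_m$, possibly data-dependent, gives error $O(m^{-\beta/\max(1,\beta+p)})$ in probability if and only if $D(\lambda)=O(\lambda^\beta)$.*

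Cancellation is impossible in Case I because $b_t$ is analytic in $t$. The situation is different for Huber's loss, which equals $u^2$ for $|u|\le\sigma$ and $2\sigma|u|-\sigma^2$ otherwise. Write $S_\lambda=L_K(L_K+\lambda)^{-1}$, so that $f_\lambda=S_\lambda f_\rho$.

**Theorem 4.** *Suppose that $\mu_j\asymp j^{-1/p}$ with $0<p<1$, and let $2/3<\beta<2$. Let $f_*$ be a bounded function with*
$$c\nu^{\beta/2}\le\|S_\nu f_*-f_*\|\le\|S_\nu f_*-f_*\|_\infty\le C\nu^{\beta/2},\qquad0<\nu\le1.$$
*There is a distribution with marginal $\rho_X$, regression function $f_*$ and $|\varepsilon|\le1$, satisfying (H3), with the following properties. For every $\sigma_0>0$, the exact rate of MCCR is at least of order $m^{-\beta/(\beta+p)}$. With Huber's loss and suitable deterministic $\lambda\in[1/m,1]$ and $\sigma\in(1/2,1)$, the minimizer of (1.1) has error*
$$O\big((\log m)^{4p}\,m^{-\beta/(\beta+p-p\beta/2)}\big)\quad\text{in probability}.$$

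For the Sobolev kernel of order $s$ on the circle, $f_*(x)=\sum_{n\ge0}2^{-ns\beta}\cos(2^nx)$ is such a function.

**Remark 1.** Theorem 3(ii) shows that the approximation condition of Theorem A is necessary as well as sufficient for the stated rate. For Sobolev kernels the exponent exceeds $\beta/(1+q)$. The sufficiency is essentially known from least squares [11], and the necessity is a nonlinear analogue of the converse theorems for Tikhonov regularization [13]. Unlike Theorem B, Theorem 1 needs no embedding condition and no hypothesis on the coefficients of $f_\rho$. Theorem B, on the other hand, also covers some $\lambda<1/m$.

**Remark 2.** Resonance is exceptional. It does not contradict minimax bounds, since the shape of the noise then carries information about $f_\rho$. Symmetric noise is never resonant.

For a simple example, take a Sobolev kernel on the torus, uniform inputs, and labels $\pm1$ independent of $X$ with mean $a$, $0<|a|<1$. All $w_j$ are constant and $w_1=2a(1-a^2)$, so the order is infinite. A related cancellation gives the zero-bias bandwidths of density estimation [15]. Those are chosen point by point, whereas (1.1) has only two scalar parameters.

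Section 2 proves Theorem 1, and Section 3 proves Theorems 2–4. Section 4 records what remains open.

## 2. Estimates for the error from below and above

We compare each critical point with a linear estimator built from the variables $\psi_t(\varepsilon_i)$. Such pseudo-data were used for robust splines by Cox [1]. Here the linearization remainder need not be small. We bound it by the error itself, which is enough for a lower bound.

In this section $0\le t\le t_0=\sigma_0^{-2}$. Write
$$v_j=\langle v,e_j\rangle,\qquad a_j=\langle f_\rho,e_j\rangle,\qquad s_j=\frac{\mu_j}{\mu_j+\lambda},\qquad\|v\|_m^2=\frac1m\sum_{i=1}^mv(x_i)^2.$$
By (H1) and Mercer's theorem [2], $\{e_j\}$ is a basis of $L^2$, all $\mu_j$ are positive, and $\sum_j\mu_je_j(x)^2\le\kappa^2$. For $v\in\mathcal H_K$ put
$$\|v\|_\lambda^2=\|v\|^2+\lambda\|v\|_K^2=\sum_jv_j^2/s_j.$$
Then $\|S_\lambda u\|_\lambda\le\|u\|$ for $u\in L^2$. From $\psi_t'(u)=(1-2tu^2)e^{-tu^2}$ we get
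$$|\psi_t'|\le1\ \text{ on }\mathbb R,\qquad\psi_t'\ge\tfrac12\ \text{ on }[-\sigma/3,\sigma/3].\tag{2.1}$$

In Case I set $\bar f_\lambda=f_\lambda$ and $u_{\lambda,t}=b_t$. In Case II set $\bar f_\lambda=f_\rho$ and $u_{\lambda,t}=b_t-\lambda g$. For $v\in\mathcal H_K$ we have $\lambda\langle f_\lambda,v\rangle_K=\langle f_\rho-f_\lambda,v\rangle$ and $\langle L_Kg,v\rangle_K=\langle g,v\rangle$. Hence in both cases
$$\|u_{\lambda,t}\|^2\le\Delta,\qquad\|\bar f_\lambda-f_\rho\|^2\le\Delta,\qquad|\langle b_t,v\rangle-\lambda\langle\bar f_\lambda,v\rangle_K|\le\sqrt{2\Delta}\,\|v\|.\tag{2.2}$$

### 2.1. The two biases

**Lemma 1.** *The following hold uniformly for $0<\lambda\le1$ and $0\le t\le t_0$.*

*(a) For every $\theta>0$ there is a finite-dimensional subspace $E\subset L^2$ with $\operatorname{dist}(u_{\lambda,t},E)\le\theta\|u_{\lambda,t}\|$.*

*(b) There is $c_1>0$ with $\|S_\lambda b_t+f_\lambda-f_\rho\|^2\ge c_1\Delta(\lambda,t)$.*

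**Proof.** If $t\mapsto u_t\in L^2$ is analytic on $[0,t_0]$, the directions $u_t/\|u_t\|$ of its nonzero values form a relatively compact set. Indeed, unless the map vanishes identically, near any $t_*$ we can write $u_t=(t-t_*)^k\tilde u_t$ with $\tilde u$ continuous and $\tilde u_{t_*}\ne0$. As $t\to t_*$, the directions approach $\pm\tilde u_{t_*}/\|\tilde u_{t_*}\|$.

By (1.3), this applies to $b_t$. In Case II it also applies to the component $b_t^\perp$ orthogonal to $g$, and $u_{\lambda,t}$ is the orthogonal sum of $b_t^\perp$ and a multiple of $g$. So in both cases the directions of the nonzero $u_{\lambda,t}$ lie in a compact set $U$ of unit vectors. The span of a finite $\theta$-net of $U$ gives (a).

In Case II the vector in (b) equals $S_\lambda u_{\lambda,t}$. We have $\|S_\lambda u\|\ge\|S_1u\|$, and the right side has a positive minimum on $U$ because $S_1$ is injective. This gives (b).

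In Case I, suppose that (b) fails along a sequence $(\lambda_n,t_n)$. Put $\Delta_n=\Delta(\lambda_n,t_n)>0$ and
$$u^{(n)}=b_{t_n}/\sqrt{\Delta_n},\qquad v^{(n)}=(f_\rho-f_{\lambda_n})/\sqrt{\Delta_n}.$$
Then $\|u^{(n)}\|^2+\|v^{(n)}\|^2=1$ and $S_{\lambda_n}u^{(n)}-v^{(n)}\to0$. Along a subsequence, $u^{(n)}\to u$ and $\lambda_n\to\lambda\in[0,1]$. With $S_0=I$, we have $S_{\lambda_n}\to S_\lambda$ strongly. So $v^{(n)}\to S_\lambda u$, which forces $u\ne0$. Therefore
$$\lambda_n\Delta_n^{-1/2}f_\rho=(L_K+\lambda_n)v^{(n)}\longrightarrow L_Ku\ne0.$$
Thus $f_\rho$ is a multiple of $L_Ku$, contrary to Case I. $\square$

### 2.2. Comparing empirical and population norms

The next lemma uses the self-bounding chaining argument of [14]. For the symmetrization, Dudley and contraction inequalities we refer to [7].

**Lemma 2.** *Fix $0<\eta\le1$ and put $\gamma=\eta/m$. With probability tending to one,*
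$$\big|\|v\|_m^2-\|v\|^2\big|\le\tfrac12\|v\|_\gamma^2\qquad\text{for all }v\in\mathcal H_K.\tag{2.3}$$

**Proof.** Let $F=\{v:\|v\|_\gamma\le1\}$ and $\Theta=\sup_F|\|v\|_m^2-\|v\|^2|$. For each $m$, the variable $\Theta$ is bounded.

The set $\sqrt\gamma F$ lies in $B_1$, and its elements have $L^2$ norm at most $\sqrt\gamma$. Since $B_1$ is relatively compact in $C(\mathcal X)$ and $\rho_X$ has full support, $\omega_m=\sup_{v\in\sqrt\gamma F}\|v\|_\infty$ tends to zero. For $v,\tilde v\in F$,
$$\Big(\sum_i\big(v(x_i)^2-\tilde v(x_i)^2\big)^2\Big)^{1/2}\le2\sqrt{m(1+\Theta)}\,\|v-\tilde v\|_\infty.$$
Symmetrization, Dudley's inequality and (1.2) now give
$$\mathbb E\Theta\le\frac{C\,\mathbb E\sqrt{1+\Theta}}{\sqrt{m\gamma}}\int_0^{2\omega_m}s^{-q/2}\,ds\le C\eta^{-1/2}\omega_m^{1-q/2}\sqrt{1+\mathbb E\Theta}.$$
Hence $\mathbb E\Theta\to0$. $\square$

The function $f-f_\rho$ need not lie in $\mathcal H_K$, so it requires a separate estimate.

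**Lemma 3.** *Fix $0<\eta\le1$. Outside an event of probability at most $\delta$, (2.3) implies that for all $f\in\mathcal H_K$ and $(\lambda,\sigma)\in\Pi_m$,*
$$\|f-f_\rho\|_m^2\le\frac6\delta\Big(\|f-f_\rho\|^2+\eta\lambda\|f-\bar f_\lambda\|_K^2+\eta\Phi(\lambda,t)\Big).\tag{2.4}$$

**Proof.** In Case II apply (2.3) to $f-f_\rho$ and use $\gamma\le\eta\lambda$.

In Case I let $\nu\in[1/m,1]$ attain the minimum defining $\Gamma_m^{\rm LS}$. Both $A(\lambda)$ and $A(\nu)$ are at most $\Phi=\Phi(\lambda,t)$. Using $A(\lambda)=\sum_j\lambda^2a_j^2/(\mu_j+\lambda)^2$ and $\mu/(\mu+s)^2\le1/(4s)$, we obtain
$$\|f_\lambda-f_\nu\|_K^2=\sum_j\frac{\mu_j(\lambda-\nu)^2a_j^2}{(\mu_j+\lambda)^2(\mu_j+\nu)^2}\le\frac{A(\max(\lambda,\nu))}{4\min(\lambda,\nu)}\le\frac{m\Phi}4.$$
Consequently
$$J(f):=\|f-f_\rho\|^2+\gamma\|f-f_\nu\|_K^2\le\|f-f_\rho\|^2+2\eta\lambda\|f-f_\lambda\|_K^2+\eta\Phi.$$

The minimizer $f^\circ$ of $J$ is deterministic and does not depend on $(\lambda,t)$. It satisfies $J(f)=J(f^\circ)+\|f-f^\circ\|_\gamma^2$. By Markov's inequality, $\|f^\circ-f_\rho\|_m^2\le J(f^\circ)/\delta$ with confidence $1-\delta$. With (2.3) this gives
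$$\|f-f_\rho\|_m^2\le2J(f^\circ)/\delta+3\|f-f^\circ\|_\gamma^2\le3J(f)/\delta.\qquad\square$$

### 2.3. Bounding the sample error

Define the centred variables
$$\xi_j(t)=\frac1m\sum_{i=1}^m\psi_t(\varepsilon_i)e_j(x_i)-\langle b_t,e_j\rangle,$$
and put $n_m=n(1/m)$. Note that $n_m\to\infty$.

**Lemma 4.** *Let $m$ be large.*

*(a) With confidence $1-\delta$, $\sum_js_j\xi_j(t)^2\le C_1N(\lambda)/m$ for all $(\lambda,\sigma)\in\Pi_m$. Here $C_1$ may depend on $\delta$.*

*(b) There is $c_0>0$ with the following property. For every finite-dimensional space $V$ of real sequences there is $n_0=n_0(\dim V,\delta)\ge1$ such that, with confidence $1-\delta$,*
$$\inf_{\mathbf v\in V}\sum_{j\le n}(\xi_j(t)+\mathbf v_j)^2\ge\frac{c_0n}m\qquad\text{for all }0\le t\le t_0,\ n_0\le n\le n_m.$$

**Proof.** Let $n\le n_m$ and $\mathbf e(x)=(e_j(x))_{j\le n}$. Then $|\mathbf e(x)|^2\le\kappa^2/\mu_n\le\kappa^2m$. For a bounded function $\phi$ on $[-2M,2M]$, let $W_i$ be $\phi(\varepsilon_i)\mathbf e(x_i)$ minus its mean. Its covariance matrix satisfies $\Sigma\le CI$, and $|W_i|^2\le Cm$. Hence
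$$\operatorname{Var}\Big|\sum_iW_i\Big|^2=m\operatorname{Var}|W_1|^2+2m(m-1)\operatorname{tr}\Sigma^2\le Cm^2n.$$

Put $Q_n(t)=m\sum_{j\le n}\xi_j(t)^2$. Taking $\phi=\psi_t$ shows that $\operatorname{Var}Q_n(t)\le Cn$. Taking $\phi=\psi_t\pm\partial_t\psi_t$ and polarizing shows that $\operatorname{Var}Q_n'(t)\le Cn$. Integration in $t$ yields
$$\mathbb E\sup_t|Q_n(t)-\mathbb EQ_n(t)|\le C\sqrt n.\tag{2.5}$$
In the same way, $\Sigma\le CI$ for $\phi=\psi_t$ and $\phi=\partial_t\psi_t$ gives
$$\mathbb E\sup_t\Big(\sum_j\alpha_j\xi_j(t)\Big)^2\le C/m\tag{2.6}$$
for every finitely supported unit vector $(\alpha_j)$. This bound does not need $n\le n_m$.

The conditional covariance of $\psi_t(\varepsilon)$ and $\varepsilon$ is at least $e^{-4M^2t_0}\mathbb E(\varepsilon^2\mid X)$. By the Cauchy–Schwarz inequality and (H3),
$$\operatorname{Var}(\psi_t(\varepsilon)\mid X)\ge c_\psi:=e^{-8M^2t_0}c_\varepsilon.$$
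Thus $c_\psi n\le\mathbb EQ_n(t)\le4M^2n$.

(a) Divide (2.5) by $n$ and sum over $n=n_m$ and the powers of two below $n_m$. The sum is bounded. By Markov's inequality and monotonicity in $n$, with confidence $1-\delta/2$ we have $Q_n(t)\le C_\delta n$ for all $t$ and all $n\le n_m$. Since $s_j$ decreases, summation by parts gives
$$\sum_{j\le n_m}s_j\xi_j(t)^2\le\frac{C_\delta}m\sum_{j\le n_m}s_j.$$
By (2.6), with confidence $1-\delta/2$,
$$\sum_{j>n_m}\mu_j\sup_t\xi_j(t)^2\le\frac{C_\delta}m\sum_{j>n_m}\mu_j.$$
For $j>n_m$ we have $\mu_j<\lambda$, and so $s_j\le\mu_j/\lambda\le2s_j$. This proves (a).

(b) The infimum equals $Q_n(t)/m$ minus the squared length of the projection of $(\xi_j(t))_{j\le n}$ onto a fixed space of dimension at most $\dim V$. By (2.5) and (2.6), it is at least $c_\psi n/(4m)$ for all $t$, except with probability $C(n^{-1/2}+n^{-1}\dim V)$.

Choose a power of two $n_0$ such that these probabilities, summed over the powers of two $n\ge n_0$, total at most $\delta$. Monotonicity in $n$ gives (b) with $c_0=c_\psi/8$. $\square$

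The error of the linear estimator mentioned above is
$$Z=\sum_js_j\xi_j(t)e_j+S_\lambda b_t+f_\lambda-f_\rho=\sum_js_j\Big(\xi_j(t)+\langle b_t,e_j\rangle-\frac{\lambda a_j}{\mu_j}\Big)e_j.\tag{2.7}$$

**Proposition 1.** *For large $m$, with confidence $1-2\delta$, the bound of Lemma 4(a) holds and $\|Z\|^2\ge c_2\Phi(\lambda,t)$ on $\Pi_m$. Here $c_2>0$ is independent of $m$.*

**Proof.** Put $L=4C_1/c_1$. Choose $\theta>0$ with $2\theta^2LC_*\le c_0/4$, and take $E$ from Lemma 1(a). Let $V$ be spanned by the sequence $(a_j/\mu_j)$ and the coefficient sequences of the elements of $E$. We work on the two events of Lemma 4.

If $\Delta\ge LN(\lambda)/m$, Lemmas 1(b) and 4(a) give
$$\|Z\|\ge\sqrt{c_1\Delta}-\sqrt{C_1N(\lambda)/m}\ge\tfrac12\sqrt{c_1\Delta},$$
while $\Phi\le(1+1/L)\Delta$.

Otherwise let $n=\max(n_0,n(\lambda))$, which is at most $n_m$ for large $m$. By (H2), $N(\lambda)\le2C_*n$. By (2.2), the sequence $(\langle b_t,e_j\rangle-\lambda a_j/\mu_j)$ differs from an element of $V$ by a sequence of $\ell^2$ norm at most
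$$\theta\sqrt\Delta\le\tfrac12\sqrt{c_0n/m}.$$
For $j\le n$ we have $s_j\ge s_*:=\min\{1/2,\ \mu_{n_0}/(\mu_{n_0}+1)\}$. Hence (2.7) and Lemma 4(b) give $\|Z\|^2\ge s_*^2c_0n/(4m)$, while $\Phi\le2C_*(L+1)n/m$. $\square$

**Proof of Theorem 1.** We work on the events of Lemmas 2 and 3 and Proposition 1. The number $\eta\le1$ will be fixed below, and the constants $C$ and $c_2$ do not depend on it. By (2.3), $\|v\|_m\le2\|v\|_\lambda$ for all $v\in\mathcal H_K$.

Let $f$ be a critical point and $h=f-f_\rho$. For every $v\in\mathcal H_K$,
$$\lambda\langle f,v\rangle_K=\frac1m\sum_i\psi_t(\varepsilon_i-h(x_i))\,v(x_i).$$
Write $\psi_t(\varepsilon_i-h(x_i))=\psi_t(\varepsilon_i)-d_ih(x_i)$, with $d_i=1$ if $h(x_i)=0$. By (2.1), $|d_i|\le1$. The equation becomes
$$\lambda\langle f,v\rangle_K+\frac1m\sum_id_ih(x_i)v(x_i)=\langle b_t,v\rangle+\sum_j\xi_j(t)v_j.\tag{2.8}$$

First take $v=S_\lambda Z$. Then $\lambda\langle f,v\rangle_K=\langle(I-S_\lambda)f,Z\rangle$, so by (2.7) the equation reads
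$$\|Z\|^2=\langle(I-S_\lambda)h,Z\rangle+\frac1m\sum_id_ih(x_i)v(x_i).$$
Since $\|v\|_m\le2\|Z\|$, Proposition 1 gives
$$\sqrt{c_2\Phi}\le\|Z\|\le\|h\|+2\|h\|_m.\tag{2.9}$$

Next take $v=f-\bar f_\lambda$. By (2.2) and Lemma 4(a),
$$\lambda\|v\|_K^2+\frac1m\sum_id_ih(x_i)v(x_i)\le C\sqrt\Phi\,\|v\|_\lambda.\tag{2.10}$$
Together with $\|v\|\le\|h\|+\sqrt\Phi$, this implies
$$\|v\|_\lambda^2\le C(\Phi+\|h\|^2+\|h\|_m^2).$$
Substituting in (2.4), we get
$$\|h\|_m^2\le C\big(\|h\|^2+\eta\Phi+\eta\|h\|_m^2\big).$$
For small $\eta$ the last term can be absorbed, and then (2.9) gives $c_2\Phi\le C(\|h\|^2+\eta\Phi)$. Fixing a sufficiently small $\eta$ proves (i).

Under the condition in (ii), both $\varepsilon_i$ and $y_i-f(x_i)$ lie in $[-\sigma/3,\sigma/3]$, so $d_i\ge1/2$. Applying (2.4) to $\bar f_\lambda$ gives $\|\bar f_\lambda-f_\rho\|_m^2\le C\Phi$. Since $h=v+(\bar f_\lambda-f_\rho)$, inequality (2.10) yields
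$$\lambda\|v\|_K^2+\tfrac12\|v\|_m^2\le C\sqrt\Phi\,\|v\|_\lambda.$$
By (2.3) the left side is at least $\frac14\|v\|_\lambda^2$. Hence $\|h\|\le\|v\|_\lambda+\sqrt\Phi\le C\sqrt\Phi$.

For large $m$ the exceptional events have total probability at most $4\delta$. Replacing $\delta$ by $\delta/4$ completes the proof. $\square$

## 3. Improving the rate by cancellation

### 3.1. The exact rate

At resonance the best scale can be much smaller than $\lambda^{-1/2}$. To apply Theorem 1(ii), we therefore need a better bound on the minimizers.

**Lemma 5.** *Let $f_\rho\in\mathcal H_K$. Let $\lambda=\lambda_m$ and $\sigma=\sigma_m\ge6M$ be deterministic, with $\lambda_m\sqrt m\to\infty$. With probability tending to one, every minimizer satisfies*
$$\|f\|_K^2\le2\|f_\rho\|_K^2+1+3\|b_t\|^2/\lambda.$$

**Proof.** Let $\mathcal E^\sigma_{\mathbf z}$ and $\mathcal E^\sigma$ be the empirical and expected risks for $l_\sigma$. Let $\pi$ denote truncation to $[-M,M]$, and put $G(f)=|\mathcal E_{\mathbf z}^\sigma(\pi f)-\mathcal E^\sigma(\pi f)|$.

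The map $a\mapsto l_\sigma(y-\pi a)$ is $4M$-Lipschitz and bounded by $4M^2$. Symmetrization and contraction give $\mathbb E\sup_{B_R}G\le CR/\sqrt m$ for $R\ge1$. So, except with probability $C/(\lambda\sqrt m)$, we have $\sup_{B_R}G\le\lambda R^2/16$ for all $R=1,2,4,\dots$. On this event,
$$G(f)\le\tfrac\lambda4(1+\|f\|_K^2)\qquad\text{for all }f\in\mathcal H_K.$$

By (2.1), $l_\sigma''\ge1$ on $[-2M,2M]$. With $u=\pi f-f_\rho$, it follows that
$$\mathcal E^\sigma(\pi f)-\mathcal E^\sigma(f_\rho)\ge-2\langle b_t,u\rangle+\tfrac12\|u\|^2\ge-2\|b_t\|^2.$$
Truncation does not increase the empirical risk, and $\pi f_\rho=f_\rho$. A minimizer therefore satisfies
$$\lambda\|f\|_K^2-\lambda\|f_\rho\|_K^2\le\mathcal E_{\mathbf z}^\sigma(f_\rho)-\mathcal E_{\mathbf z}^\sigma(\pi f)\le2\|b_t\|^2+\tfrac\lambda4\big(2+\|f\|_K^2+\|f_\rho\|_K^2\big).$$
Rearranging gives the claim. $\square$

**Proof of Theorem 2.** *The nonresonant case.* Let $\lambda_m$ attain $\Gamma_m^{\rm LS}$, and take $\sigma_m=m$ or $\sigma_m=\infty$. Then $\|b_t\|=O(m^{-2})$, and Theorem 1(ii) gives the upper bound.

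For the lower bound it suffices to show that $\Delta(\lambda,t)\ge cA(\lambda)$. This is immediate in Case I, for every $\sigma_0$.

In Case II we have $A(\lambda)\le\lambda^2\|g\|^2$, so we may assume that $g\ne0$ and that some $w_j$ is nonzero. As $t\downarrow0$, the direction of $b_t$ tends to that of $w_k$. This differs from the direction of $g$, because $\rho$ is not resonant. For small $t>0$ the angle between $b_t$ and $g$ is thus bounded below. Hence $\|b_t-\lambda g\|\ge c\lambda\|g\|$ for all small $t\ge0$, as required.

*The resonant case.* Now $g=\alpha w_k$. Write $b_t=\varphi(t)g+b_t^\perp$ with $b_t^\perp$ orthogonal to $g$, so that
$$\Delta(\lambda,t)=(\varphi(t)-\lambda)^2\|g\|^2+\|b_t^\perp\|^2.\tag{3.1}$$
By (1.3), $\varphi(t)=t^k/\alpha+O(t^{k+1})$. Choose
$$\sigma_\rho\ge6M+3\kappa(2\|f_\rho\|_K^2+4)^{1/2}$$
so large that for $0<t\le\sigma_\rho^{-2}$,
$$\varphi(t)\asymp t^k,\qquad\|b_t\|^2\le\varphi(t)\le1,\qquad\|b_t^\perp\|\asymp t^l.$$
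If $r=\infty$, the last relation is replaced by $b_t^\perp=0$.

Suppose that $r<\infty$. If $\varphi(t)\le\lambda/2$, the first term of (3.1) is at least $c\lambda^2\ge c\lambda^{2r}$. Otherwise $t^k\ge c\lambda$, and the second term is at least $c\lambda^{2r}$. Theorem 1(i) gives the lower bound. If $r=\infty$, the lower bound follows from $\Phi\ge N(1)/m$.

For the upper bound we choose parameters on the curve $\lambda=\varphi(t)$.

- If $r=\infty$, take $\sigma_m=\sigma_0$ and $\lambda_m=\varphi(\sigma_0^{-2})$. Then $\Delta=0$ and $\Phi=O(1/m)$.
- If $r<\infty$, let $\lambda_m$ solve $\lambda^{2r}=N(\lambda)/m$. Then $\lambda_m\to0$, and $\lambda_m^{2r}\le\Gamma_m$ by monotonicity of the two terms. For large $m$, choose $t_m\le t_0$ with $\varphi(t_m)=\lambda_m$. Then $\Phi=O(\lambda_m^{2r})$. Moreover $\lambda_m\ge(N(1)/m)^{1/(2r)}$ with $r>1$.

In both cases $\lambda_m\sqrt m\to\infty$. Lemma 5 gives $\|f\|_K^2\le2\|f_\rho\|_K^2+4$ for all minimizers, with probability tending to one. By the choice of $\sigma_\rho$, Theorem 1(ii) applies and gives the upper bound. $\square$

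**Proof of Theorem 3.** Here $N(\lambda)\asymp\lambda^{-p}$ for $\lambda\le1$.

(i) Write $r=l/k$ with integers $l>k\ge1$. Choose a bounded $\tilde g$ that is not a multiple of $g$, for instance $e_1$ or $e_2$. Let $P_n$ be the Legendre polynomials. Given $X=x$, let $\varepsilon$ have the density
$$\tfrac12+\eta(-1)^kg(x)P_{2k+1}(u)+\eta\,\tilde g(x)P_{2l+1}(u),\qquad|u|\le1,$$
where $\eta>0$ is small enough to make it positive. If $r=\infty$, take $k=1$ and omit the last term.

The integral $\int_{-1}^1u^iP_n(u)\,du$ vanishes for $i<n$ and is positive for $i=n$. So the noise has conditional mean $0$ and variance $1/3$. Furthermore:

- $w_j=0$ for $j<k$, and $w_k$ is a positive multiple of $g$;
- $w_j$ is a multiple of $g$ for $j<l$, and for all $j$ if $r=\infty$;
- $w_l$ is not a multiple of $g$ if $r<\infty$.

Thus $Y=L_Kg(X)+\varepsilon$ is bounded and resonant of order $r$. The rates follow from Theorem 2 and $A(\lambda)\asymp\lambda^2$.

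(ii) Put $s=\max(1,\beta+p)$. If $D(\lambda)=O(\lambda^\beta)$, then $A\le D$ and the choice $\lambda=m^{-1/s}$ give $\Gamma_m^{\rm LS}=O(m^{-\beta/s})$. By Theorem 1(ii), this rate is attained with $\sigma=m$.

Conversely, suppose that the rate is attained. In Case II, $D(\lambda)\le\lambda\|f_\rho\|_K^2$ and there is nothing to prove. In Case I, Theorem 1(i) forces $\Gamma_m^{\rm LS}\le Cm^{-\beta/s}$. The parameter attaining $\Gamma_m^{\rm LS}$ is then at least $cm^{-1/s}$. This follows from $\lambda\ge1/m$ if $s=1$, and from the term $N(\lambda)/m$ otherwise.

Since $A$ is increasing, $A(cm^{-1/s})\le Cm^{-\beta/s}$ for all large $m$. Hence $A(\lambda)=O(\lambda^\beta)$, and
$$D(\lambda)=\sum_j\frac{\lambda a_j^2}{\mu_j+\lambda}=\lambda\int_\lambda^\infty\frac{A(u)}{u^2}\,du=O(\lambda^\beta).\qquad\square$$

### 3.2. Huber's loss

For Huber's loss, the bias can be prescribed independently at infinitely many scales. We use each scale to cancel the shrinkage at one resolution.

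**Proof of Theorem 4.** Put $\nu_n=2^{-n}$ and $G_n=\nu_n^{-\beta/2}(f_*-S_{\nu_n}f_*)$ for $n\ge1$. These functions are uniformly bounded. Choose smooth functions $\chi_n$ supported in disjoint subintervals of $(1/2,1)$ of length $\asymp n^{-2}$, and points $\sigma^{(n)}$, such that $\chi_n(\sigma^{(n)})=1$ and $|\chi_n''|\le Cn^4$.

For a small $\eta>0$, let $Y=f_*(X)+\varepsilon$, where $\varepsilon$ has the conditional density
$$\tfrac12-\eta\operatorname{sgn}(u)\sum_nn^{-4}G_n(x)\chi_n''(|u|),\qquad|u|\le1.$$
The perturbation is odd and $\int_0^1u\chi_n''(u)\,du=0$. So the noise has mean $0$ and variance $1/3$, and $f_\rho=f_*$. Since $A(\lambda)\ge c\lambda^\beta$ with $\beta<2$, we are in Case I. Theorem 2 gives the assertion about MCCR.

For Huber's loss, $\psi_t$ is replaced by $\psi(u)=\max(-\sigma,\min(u,\sigma))$. Define $b$, $\xi_j$ and $d_i$ from this function as before, so that $0\le d_i\le1$. Take
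$$\sigma=\sigma^{(n)},\qquad\nu=\nu_n,\qquad\lambda=2\eta n^{-4}\nu^{1-\beta/2}.$$
Since $\int_0^1\min(u,\sigma)\chi_j''(u)\,du=-\chi_j(\sigma)$, we get
$$b=2\eta n^{-4}G_n=\frac\lambda\nu(f_\rho-f_\nu).$$
Hence
$$\langle b,v\rangle=\lambda\langle f_\nu,v\rangle_K\qquad\text{for all }v\in\mathcal H_K.\tag{3.2}$$
Choose $n$ so that $\nu\asymp m^{-1/(\beta+p-p\beta/2)}$. Then
$$\epsilon_m:=\nu^\beta+N(\lambda)/m=O\big((\log m)^{4p}\nu^\beta\big).$$
Because $\beta>2/3$, we have $\epsilon_m/\lambda\to0$. In particular $1/m\le\lambda\le1$ for large $m$.

Let $\hat f$ be the minimizer. Put $v=\theta(\hat f-f_\nu)$, where $\theta$ is the largest number in $(0,1]$ with $\|v\|_K\le1/(8\kappa)$, and put $h=f_\nu+v-f_\rho$. By convexity, the derivative of the objective at $f_\nu+v$ in the direction $v$ is nonpositive. The computation leading to (2.8), together with (3.2), gives
$$\lambda\|v\|_K^2+\frac1m\sum_id_ih(x_i)v(x_i)\le\sum_j\xi_jv_j.\tag{3.3}$$

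For large $m$ we have $\|h\|_\infty\le1/4$, so $d_i=1$ on $I=\{i:|\varepsilon_i|\le1/4\}$. The conditional probability of $|\varepsilon|\le1/4$ is $1/4$ for every $x$. Thus $I$ is independent of the inputs, and $|I|\ge m/5$ with probability tending to one. Lemma 2 for this subsample gives, with probability tending to one,
$$\frac1m\sum_{i\in I}v(x_i)^2\ge\frac1{10}\|v\|^2-\frac1{2m}\|v\|_K^2.$$
Also $hv\ge\frac12v^2-\frac12(f_\nu-f_\rho)^2$ pointwise. The left side of (3.3) is therefore at least $\frac1{20}\|v\|_\lambda^2-C\nu^\beta$.

Since $\mathbb E\sum_js_j\xi_j^2\le N(\lambda)/m$, the right side is at most $\sqrt{\epsilon_m/\delta}\,\|v\|_\lambda$ with confidence $1-\delta$. Hence $\|v\|_\lambda^2\le C_\delta\epsilon_m$. Then $\|v\|_K^2\le C_\delta\epsilon_m/\lambda\to0$, which forces $\theta=1$ for large $m$. We conclude that $\|\hat f-f_\rho\|^2\le C_\delta\epsilon_m$. $\square$

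## 4. Conclusion and open questions

Under (H1)–(H3), and on the parameter range of Theorem 2, the best rate of regularized MCCR is determined for every distribution with bounded outputs. It is the least squares rate unless the distribution is resonant. At resonance it is fixed by two integers read from the odd moments of the noise. For polynomially decaying eigenvalues, enlarging the scale parameter can then make learning polynomially slower. So the monotone trade-off between robustness and rate suggested by the upper bounds of [8] does not hold for every distribution.

Several questions remain. The constants here depend on $\rho$, and we have not treated $\lambda<1/m$, $\sigma\to0$ or unbounded noise. In Case II with $\sigma\le\sigma_\rho$, Theorem 1(i) still holds, but we do not know whether global minimizers attain it. We have also not shown that the exponent in Theorem 4 is the best possible for Huber's loss.

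## References

[1] D. D. Cox, Asymptotics for M-type smoothing splines, *Annals of Statistics*, 11 (1983), 530–551.

[2] F. Cucker and D. X. Zhou, *Learning Theory: An Approximation Theory Viewpoint*, Cambridge University Press, 2007.

[3] Y. Feng, New insights into learning with correntropy based regression, arXiv:2006.11390.

[4] Y. Feng, X. Huang, L. Shi, Y. Yang and J. A. K. Suykens, Learning with the maximum correntropy criterion induced losses for regression, *Journal of Machine Learning Research*, 16 (2015), 993–1034.

[5] Y. Feng and Q. Wu, Understanding robust machine learning for nonparametric regression with heavy-tailed noise, arXiv:2510.09888.

[6] I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence, arXiv:2606.22993.

[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[8] B. Li and Z. Dai, Error analysis on regularized regression based on the maximum correntropy criterion, *Mathematical Foundations of Computing*, 3 (2020), 25–40.

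[9] Y. Li, H. Zhang and Q. Lin, On the saturation effect of kernel ridge regression, *International Conference on Learning Representations*, 2023.

[10] Y. Li, H. Zhang and Q. Lin, On the asymptotic learning curves of kernel ridge regression under power-law decay, arXiv:2309.13337.

[11] J. Lin, A. Rudi, L. Rosasco and V. Cevher, Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces, *Applied and Computational Harmonic Analysis*, 48 (2020), 868–890.

[12] F. Lv and J. Fan, Optimal learning with Gaussians and correntropy loss, *Analysis and Applications*, 19 (2021), 107–124.

[13] A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, *SIAM Journal on Numerical Analysis*, 34 (1997), 517–527.

[14] M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Communications on Pure and Applied Mathematics*, 61 (2008), 1025–1045.

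[15] S. R. Sain and D. W. Scott, Zero-bias locally adaptive density estimators, *Scandinavian Journal of Statistics*, 29 (2002), 441–460.

[16] H. Wen, A. Betken and W. Koolen, On the robustness of kernel ridge regression using the Cauchy loss function, arXiv:2503.20120.
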